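# THE PRICE OF ADMISSION: SCREENING LLM JUDGES ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ABC panel admits LLM judges one at a time, according to each judge's correlation with the human grade given surface features. A judge that is useless alone can be valuable in company, so this step may throw away coverage. We ask how much. The *price of admission* is the largest increase, at any fixed coverage, in the probability of accepting a wrong grade. If the scores and the grade are affiliated given the surface features, we show that dismissing a judge costs at most its own conditional AUC minus 1/2, whoever else is on the panel. These bounds add over judges, and their sum is attained. We then determine, up to absolute constants, the worst-case price of screening $J$ calibrated judges at correlation cutoff $r$. It is $\min\{1,Jr\}$ for affiliated panels, $\min\{1,Jr/\log J\}$ if judges are retested given those already admitted, and $\min\{1,\sqrt J\,r\}$ if all judges read one latent quality. Under positive association alone, no cutoff is safe.

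## 1 INTRODUCTION

A panel of inexpensive LLM judges can take over much of the work of human graders, provided that it passes on the responses it is unsure about. The ABC panel (Anonymous, 2026) does this in three steps. It admits judges, blends their scores, and certifies a threshold for accepting grades. Admission looks at one judge at a time and requires its conditional correlation with the human grade, given features such as length and style, to exceed 0.05. The certificate remains valid whichever judges are admitted. The effect of admission on coverage is not quantified.

Take Alice, the evaluation lead in that paper. On HelpSteer2, the test dismisses four of her nine judges. She knows that each of the four says little by itself, but not what they would have added to the other five. She would like a second guarantee:

> *Without the dismissed judges, the panel can accept just as many grades, at a cost of at most two more wrong grades per hundred responses.*

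Three things stand in the way. First, a judge unrelated to the human grade may measure another judge's bias, and so allow it to be subtracted. Second, a judge may be decisive only on a few responses that the other judges single out. Third, many weak judges may be strong together. A test of one judge sees none of these effects directly.

We show that affiliation, a standard form of positive dependence, removes the first effect and limits the other two. Theorem 1 bounds the price by a sum of single-judge statistics, with the best possible constant. It needs no parametric model, and it does not depend on the number or strength of the admitted judges. Theorems 2 and 3 improve the dependence on the number of dismissed judges, by retesting and by a latent-quality assumption respectively. Theorem 4 shows that all three rates are optimal. To our knowledge, these are the first sharp bounds on the selective risk lost by marginal screening in nonparametric classes of dependent predictors.

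## 2 RELATED WORK

LLM judges make strongly correlated errors (Kohli, 2026). Li (2026) argues for calibrating weak judges instead of removing them, and notes that oracle risk cannot increase when judges are added. We bound how much it can decrease. The ABC paper defines the oracle coverage that we use and proves that it is monotone in the available information. These results give the sign of the price but not its size.

It is classical that a variable can be useless alone and useful with others (Guyon & Elisseeff, 2003). Bansal & Pepe (2013) study this for diagnostic markers. Sure independence screening (Fan & Lv, 2008) assumes that relevant variables have visible marginal effects. For predictors that are independent given the label, information gain is submodular (Krause & Guestrin, 2005). Judges with correlated errors fall outside that case.

Affiliation, also called MTP₂, was developed by Karlin & Rinott (1980) and Milgrom & Weber (1982). The closest earlier result is qualitative. Fallat et al. (2017) show that independence in an MTP₂ law survives further conditioning, so an exactly uninformative judge has price zero. Theorem 1 is a sharp quantitative version for a binary outcome. For binary votes it follows from the law of total covariance. Its content is that it holds for arbitrary scores, with no smoothness constant of the kind needed in the covariance inequalities of Newman (1980).

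The logarithm in Theorem 2 is that of Kahn, Kalai & Linial (1988). Their theorem was extended to product spaces by Bourgain et al. (1992) and Keller (2011), and to binary affiliated laws by Graham & Grimmett (2006). We borrow the binary-digit expansion from the former papers and the sequential quantile representation from the latter. Here both the dependent scores and the forecast are real-valued, and the bound is linear in the correlations. The model in Theorem 3 is the monotone latent variable model of Holland & Rosenbaum (1986).

## 3 THE PRICE OF ADMISSION

### 3.1 Overview

A response has a human grade $Y\in\{0,1\}$, surface features $X$, and judge scores $Z_1,\dots,Z_J$. The law of $X$ is arbitrary. Each score takes finitely many values until Section 3.6. For $S\subseteq[J]=\{1,\dots,J\}$, let
$$p_S=\mathbb P(Y=1\mid X,Z_S),\qquad \mu=p_\varnothing,\qquad p_j=p_{\{j\}},\qquad p=p_{[J]}.$$

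A rule for the panel $S$ issues grade $y$ with probability $a_y(X,Z_S)$ and otherwise refers the response to a human. The least accepted-error mass at coverage $v$ is
$$M_S(v)=\min\big\{\mathbb E[a_1(1-p_S)+a_0p_S]:\ \mathbb E[a_0+a_1]=v\big\}.$$
The oracle coverage of the ABC paper is $V_\varepsilon(S)=\max\{v:M_S(v)\le\varepsilon v\}$. Write $\mathcal A$ for the admitted judges and $\mathcal D=[J]\setminus\mathcal A$ for the dismissed ones. An empty panel may still use $X$.

**Definition 1.** *The price of admission is* $\Pi(\mathcal A)=\sup_{v\in[0,1]}\{M_{\mathcal A}(v)-M_{[J]}(v)\}$.

Thus $0\le\Pi\le1/2$. If the full panel reaches coverage $v>0$ at error rate $\varepsilon$, the admitted panel reaches coverage $v$ at error rate $\varepsilon+\Pi/v$.

**Lemma 1.** *With the supremum taken over nondecreasing $\psi:[0,1]\to[-1,1]$,*
$$\Pi(\mathcal A)\le\sup_\psi\mathbb E[(p-p_{\mathcal A})\psi(p)]\le\mathbb E|p-p_{\mathcal A}|.$$

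ABC screens by the conditional correlation
$$\rho_j=\frac{C_j}{\{\mathbb E\operatorname{Var}(Z_j\mid X)\ \mathbb E\operatorname{Var}(Y\mid X)\}^{1/2}},\qquad C_j=\mathbb E\operatorname{Cov}(Y,Z_j\mid X).$$
This depends on how the score is coded. We therefore also use the *calibrated correlations*
$$\rho^*_{j\mid S}=\left\{\frac{\mathbb E(p_{S\cup\{j\}}-p_S)^2}{\mathbb E(Y-p_S)^2}\right\}^{1/2},\qquad \rho_j^*=\rho^*_{j\mid\varnothing}.$$
By Cauchy–Schwarz, $|\rho_j|\le\rho_j^*$, with equality when the score is recoded as $p_j$.

### 3.2 Affiliated judges

**Definition 2.** *A panel is affiliated if, for almost every $x$, the probability mass function $f_x$ of $(Y,Z_1,\dots,Z_J)$ given $X=x$ is positive and satisfies*
$$f_x(u\vee u')\,f_x(u\wedge u')\ge f_x(u)\,f_x(u'),$$
*where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

Informally, a higher value of one variable is never evidence for a lower value of another when the rest are held fixed. The dependence may be arbitrarily strong, and nothing is assumed about the effect of $X$.

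Let $\operatorname{AUC}_j(x)$ be the probability that judge $j$ scores a response with $Y=1$ above an independent response with $Y=0$, when both have features $x$. Ties count one half. Define
$$G_j=\mathbb E\big[4\mu(1-\mu)\{\operatorname{AUC}_j(X)-\tfrac12\}\big].$$

**Theorem 1.** *For an affiliated panel and every $\mathcal A$,*
$$\Pi(\mathcal A)\le\mathbb E|p-p_{\mathcal A}|\le\sum_{j\in\mathcal D}G_j\le\sum_{j\in\mathcal D}\big\{\mathbb E\operatorname{AUC}_j(X)-\tfrac12\big\}.$$
*For every $J$, there is an affiliated panel with all $G_j>0$ for which equality holds throughout, for every $\mathcal A$.*

For example, Alice has her guarantee if four dismissed judges each have conditional AUC at most 0.505.

The proof compares two ranks. For $j\notin S$, let $F$ be the conditional distribution function of $Z_j$ given $(X,Z_S)$. With an independent uniform variable $\zeta_j$, put
$$U_{j\mid S}=F(Z_j-)+\zeta_j\{F(Z_j)-F(Z_j-)\}.$$
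This rank is uniform and independent of $(X,Z_S)$. It represents what judge $j$ says beyond the judges in $S$.

**Lemma 2 (Adjusting a judge never strengthens it).** *For an affiliated panel and every nondecreasing, square-integrable $\phi$ on $(0,1)$,*
$$\operatorname{Cov}\{Y,\phi(U_{j\mid S})\mid X\}\le\operatorname{Cov}\{Y,\phi(U_{j\mid\varnothing})\mid X\}.$$

To express Theorem 1 through correlations, say that judge $j$ has *spread* at least $s_j>0$ if
$$\mathbb E[Z_j\mid Z_j>t,X]-\mathbb E[Z_j\mid Z_j\le t,X]\ge s_j$$
whenever both events have positive conditional probability. Votes and integer ratings have spread at least one.

**Corollary 1.** *For an affiliated panel,*
$$\Pi(\mathcal A)\le\sum_{j\in\mathcal D}\frac{2C_j}{s_j}\qquad\text{and}\qquad\Pi(\mathcal A)\le\frac1{\sqrt3}\sum_{j\in\mathcal D}\rho^*_j.$$

### 3.3 Repeated screening

*One-pass screening* at cutoff $r$ admits the judges with $\rho_j^*>r$. This is the population version of ABC's rule for calibrated scores.

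Alice could instead add each admitted judge to the surface features and test the others again. *Repeated screening* starts from $\mathcal A=\varnothing$ and, as long as some judge has $\rho^*_{j\mid\mathcal A}>r$, admits one such judge.

**Theorem 2.** *There is an absolute constant $C$ such that, for an affiliated panel and every $\mathcal A$,*
$$\Pi(\mathcal A)\le\mathbb E|p-p_{\mathcal A}|\le\frac{C\sqrt J}{\log(eJ)}\Big\{\sum_{j\in\mathcal D}(\rho^*_{j\mid\mathcal A})^2\Big\}^{1/2}.$$

### 3.4 Judges that read one quality

**Definition 3.** *An affiliated panel is a single-quality panel if, given $X=x$, there is a real variable $W$ with the following properties.*

1. *The variables $Y,Z_1,\dots,Z_J$ are independent given $W$.*
2. *The function $g(w)=\mathbb P(Y=1\mid W=w)$ is nondecreasing.*
3. *The probabilities $q_{j,w}(z)=\mathbb P(Z_j=z\mid W=w)$ are positive, and $q_{j,w'}(z)/q_{j,w}(z)$ is nondecreasing in $z$ for $w<w'$.*

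The judges remain dependent given the human grade, so subadditivity of information is not available. Nevertheless, their correlations combine in the Euclidean norm.

**Theorem 3.** *For a single-quality panel and every $\mathcal A$,*
$$\Pi(\mathcal A)\le88\Big\{\sum_{j\in\mathcal D}(\rho^*_j)^2\Big\}^{1/2}.$$

The bound is uniform over the law of $W$, the response curves, and the admitted judges. Calibration matters here: by Example 1 below, the theorem fails with $\rho_j$ in place of $\rho_j^*$.

### 3.5 The worst-case price

A panel is *associated* if, given $X$, any two nondecreasing functions of $(Y,Z)$ have nonnegative covariance (Esary et al., 1967). Every affiliated panel is associated.

**Theorem 4.** *Let $J\ge2$ and $0<r\le1$. The supremum of the price over each class of $J$-judge panels is as in Table 1. Here $\asymp$ means equality up to absolute positive constants.*

Table 1: Worst-case price of screening at cutoff $r$.

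| Class of panels | One pass | Repeated |
|---|---|---|
| Associated | $1/2$ | $1/2$ |
| Affiliated | $\asymp\min\{1,Jr\}$ | $\asymp\min\{1,Jr/\log J\}$ |
| Single-quality | $\asymp\min\{1,\sqrt J\,r\}$ | $\asymp\min\{1,\sqrt J\,r\}$ |

### 3.6 Extension: continuous scores

Theorems 1–3 also hold for real scores with positive densities in place of mass functions. Bin the scores using nested finite interval partitions that generate the Borel sets. Binning preserves affiliation and monotone likelihood ratios.

The binned forecasts converge to $p_S$ in $L^2$ by martingale convergence. The calibrated correlations therefore converge, and so do the functions $M_S$, uniformly, by the argument of Lemma 1. The AUCs converge by dominated convergence. Each inequality thus passes to the limit. The proof of Corollary 1 applies unchanged.

## 4 EXAMPLES

The four examples below give the lower bounds in Theorem 4. In each, $Y$ is a fair coin. Only the first has surface features. Supplement B contains the calculations.

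**Example 1 (Specialists).** Let $X$ be uniform on $[J]$ and independent of $Y$. Judge $X$ votes for $Y$ with probability $(1+\theta)/2$, where $0<\theta<1$, and the others toss fair coins. This single-quality panel attains equality in Theorem 1. It has $\rho_j=\theta/J$ and $\rho_j^*=\theta/\sqrt J$.

**Example 2 (Second opinions).** There are $n$ pairs of binary judges, each consisting of a flag and a confirmer. Given $Y=0$, all are independent, flags equal one with probability $1/n$, and confirmers are fair. Given $Y=1$, this law is reweighted by $(1+\lambda)^N$, where $N$ counts the pairs with both members equal to one. Each confirmer has correlation $O(\lambda/n)$. For small $\lambda$, dismissing the confirmers costs order $\lambda$, even if every flag is kept.

**Example 3 (Unanimous groups).** There are $n=2^k$ groups of $k$ votes. Given $Y=0$, the votes are independent and fair. Given $Y=1$, this law is reweighted by $(1+\lambda)^N$, where $N$ counts the groups voting unanimously for one. This is an affiliated version of the tribes of Ben-Or & Linial (1985). Every correlation is $O(\lambda\log J/J)$, so retesting at such a cutoff never starts. Yet the panel lowers the error by order $\lambda$.

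**Example 4 (A shared bias).** Let $N$ be uniform on $\{1,\dots,m\}$ and independent of $Y$. Put $Z_1=Y+N$ and $Z_2=N$. This familiar suppressor construction is associated, and judge 2 is a surface judge in ABC's sense, since $\rho_2=0$. Dismissing it lowers the oracle coverage at any $\varepsilon<1/2$ from one to $\min\{1,1/(m(1-2\varepsilon))\}$.

For a sense of scale, suppose that the dismissed scores of an affiliated panel are normal given $X$, with variances not depending on $X$. Corollary 1 then gives $\Pi\le0.63\sum_{\mathcal D}\rho_j$. The ABC paper reports estimates $0.056$, $0.011$, $-0.013$ and $0.030$ for the judges dismissed on HelpSteer2. With the negative value set to zero, the bound is about 0.06. This is only an illustration, since we have not checked the assumptions on those data.

## 5 SCOPE AND LIMITATIONS

If Alice's judges are affiliated, their individual records are enough to bound what she loses by dismissing them. Theorem 1 suggests a budget for the *sum* of the dismissed judges' statistics. A fixed cutoff per judge gives no guarantee as the pool grows.

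Affiliation is a real assumption. It fails when the best use of one judge is to cancel another's bias, as in Example 4. Our bounds concern population quantities and oracle rules. They apply to any admitted set, including one chosen on training data, but do not cover errors in estimating the statistics or fitting the blend. With few human grades, a smaller panel may well perform better. Finally, the constants in Theorems 2 and 3 are large, and for a dozen judges Theorem 1 is the useful bound.

## 6 AI DISCLOSURE

This paper and its proofs were produced by an AI system. No experiments were run, and the proofs have not been machine-checked.

## SUPPLEMENTARY MATERIAL

## A THEORY

We use three published results.

**(F1)** Marginal and conditional laws of an affiliated vector are affiliated. An affiliated vector is associated. The conditional expectation of a nondecreasing function of the vector, given some coordinates, is nondecreasing in those coordinates (Karlin & Rinott, 1980; Milgrom & Weber, 1982).

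**(F2)** Nondecreasing functions of independent variables are associated, and so are their negatives (Esary et al., 1967). If $S_0=0,S_1,\dots,S_n$ are partial sums of associated, mean-zero, square-integrable variables, then $\mathbb E(\max_kS_k)^2\le\mathbb ES_n^2$ (Newman & Wright, 1981).

**(F3)** There is an absolute constant $K$ such that every $f:\{0,1\}^N\to\{0,1\}$ satisfies, under the uniform law,
$$\operatorname{Var}f\le K\sum_i\frac{I_i}{\log(e/I_i)},$$
where $I_i$ is the probability that flipping bit $i$ changes $f$ (Talagrand, 1994).

### A.1 Proof of Lemma 1

An optimal full-panel rule at coverage $v$ accepts the largest values of $|p-\frac12|$, randomizing on ties, and issues the more likely grade. At $p=\frac12$, let it issue both grades equally often. Then $a_1-a_0=\psi(p)$ for a nondecreasing $\psi$ with values in $[-1,1]$.

The rule $\bar a_y=\mathbb E[a_y\mid X,Z_{\mathcal A}]$ uses only admitted judges and has coverage $v$. Its error mass is $\mathbb E[a_1(1-p_{\mathcal A})+a_0p_{\mathcal A}]$. Subtracting $M_{[J]}(v)$ leaves $\mathbb E[(p-p_{\mathcal A})\psi(p)]$. ∎

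### A.2 Proofs of Lemma 2, Theorem 1 and Corollary 1

Condition on $X$, and write $U=U_{j\mid S}$ and $U^0=U_{j\mid\varnothing}$. By (F1), $p_{S\cup\{j\}}=f(Z_S,Z_j)$ with $f$ nondecreasing.

*Proof of Lemma 2.* Both ranks are uniform. By linearity and $L^2$ approximation, it suffices to show $\mathbb E[YD]\ge0$ for
$$D=\mathbb I\{U^0>u\}-\mathbb I\{U>u\},\qquad0<u<1.$$
Let $t$ be the $u$-quantile of $Z_j$. Almost surely, $D\ge0$ on $\{Z_j>t\}$ and $D\le0$ on $\{Z_j<t\}$. Hence
$$\mathbb E[YD]=\mathbb E[f(Z_S,Z_j)D]\ge\mathbb E[f(Z_S,t)D]=\operatorname{Cov}\big(f(Z_S,t),\mathbb I\{U^0>u\}\big).$$
The last equality holds because $U$ is independent of $Z_S$. The covariance is nonnegative by (F1), since $\mathbb P(U^0>u\mid Z)$ is a nondecreasing function of $Z_j$. ∎

*Proof of Theorem 1.* For nondecreasing $h$ and an independent uniform $U'$,
$$\mathbb E|h(U)-\mathbb Eh(U)|\le\mathbb E\big[\{h(U)-h(U')\}\operatorname{sign}(U-U')\big]=4\operatorname{Cov}(h(U),U).$$
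Given $Z_S$, the forecast $p_{S\cup\{j\}}$ is a nondecreasing function of $U$ with mean $p_S$. Apply the display given $Z_S$, average, and use Lemma 2:
$$\mathbb E|p_{S\cup\{j\}}-p_S|\le4\operatorname{Cov}(Y,U)\le4\operatorname{Cov}(Y,U^0).$$
Since $\mathbb E[U^0\mid Y=1]=\mu/2+(1-\mu)\operatorname{AUC}_j$, we have
$$4\operatorname{Cov}(Y,U^0)=4\operatorname{Cov}(p_j,U^0)=4\mu(1-\mu)(\operatorname{AUC}_j-\tfrac12)\ge0.\tag{1}$$
Add the dismissed judges to $\mathcal A$ one at a time, use the triangle inequality, and average over $X$. Lemma 1 and $4\mu(1-\mu)\le1$ give the outer inequalities. Equality is verified in Supplement B. ∎

*Proof of Corollary 1.* The forecast $p_j$ is a constant plus a nonnegative mixture of steps $\mathbb I\{Z_j>t\}$. A step with mean $u$ has covariance $u(1-u)/2$ with $U^0$, and covariance at least $s_ju(1-u)$ with $Z_j$. Averaging (1) over $X$ gives $G_j\le2C_j/s_j$.

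Alternatively, Cauchy–Schwarz in (1) gives $G_j\le4\{\mathbb E(p_j-\mu)^2/12\}^{1/2}$. This is at most $\rho_j^*/\sqrt3$, because $\mathbb E(Y-\mu)^2\le1/4$. ∎

**Remark 1.** These proofs use only that, given $X$, the scores are associated and each $p_S$ is nondecreasing in $Z_S$. Theorem 1 holds under those weaker conditions.

### A.3 Proof of Theorem 2

Condition on $(X,Z_{\mathcal A})$. The remaining variables are affiliated. Number the dismissed judges $1,\dots,n$, and let $\sigma_j$ be the conditional standard deviation of $p_{\mathcal A\cup\{j\}}$.

**Step 1: independent ranks.** Let $U_j$ be the rank of $Z_j$ given $Z_1,\dots,Z_{j-1}$. The $U_j$ are independent and uniform. Conditional quantiles are nondecreasing in the earlier scores by (F1), so $p$ is a nondecreasing function of $U=(U_1,\dots,U_n)$. Each $\Omega_t=\{p>t\}$ is thus an increasing subset of the cube, and a finite union of boxes.

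Put $\xi_j=\log\{U_j/(1-U_j)\}$, which has mean zero and variance $\pi^2/3<4$. Let $e_j(t)=\mathbb E[\xi_j\mathbb I_{\Omega_t}]\ge0$. Lemma 2 for the conditional law, followed by Cauchy–Schwarz, gives
$$\int_0^1e_j(t)\,dt=\operatorname{Cov}(Y,\xi_j)\le2\sigma_j.\tag{2}$$

**Step 2: one level set.** Consider a step function on $(0,1)$ that jumps from zero to one at $u$, and put $v=\min\{u,1-u\}$. Flipping the $k$th binary digit of a uniform argument changes its value with probability at most $2\min\{v,2^{-k}\}$. The sum over $k$ is at most
$$2v\{\log_2(1/v)+2\}\le9\{-u\log u-(1-u)\log(1-u)\}=9\int_u^1\log\frac s{1-s}\,ds.$$

Now let $f$ be a nondecreasing Boolean function of $U$ that depends on finitely many digits. Apply this bound along each line parallel to axis $j$. The influences of the digits of $U_j$ then sum to at most $9\mathbb E[\xi_jf]$.

Apply (F3) to $\mathbb I_{\Omega_t}$ with its arguments rounded down to finitely many digits, and let the number of digits grow. We obtain
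$$\operatorname{Var}\mathbb I_{\Omega_t}\le9K\sum_j\frac{e_j(t)}{\log\big(e/\min\{1,9e_j(t)\}\big)}.\tag{3}$$

**Step 3: few judges are influential at any level.** Choose $t_j$ to maximize $e_j$, and write $e_j^*=e_j(t_j)$. If the judges are listed by increasing $t_j$, then $\sum_je_j^*\xi_j\mathbb I\{p>t_j\}$ is a partial sum of the independent variables $e_j^*\xi_j$. By (F2),
$$\sum_j(e_j^*)^2=\mathbb E\sum_je_j^*\xi_j\mathbb I\{p>t_j\}\le2\Big\{\sum_j(e_j^*)^2\Big\}^{1/2}.$$
So $\sum_j(e_j^*)^2\le4$, and the set $\mathcal H=\{j:9e_j^*>J^{-1/4}\}$ has at most $324\sqrt J$ elements. For $j\notin\mathcal H$, the denominator in (3) is at least $\frac14\log(eJ)$ for every $t$.

**Step 4: integration.** Let $p'$ be an independent copy of $p$. By (2) and (3),
$$\mathbb E|p-p_{\mathcal A}|\le\mathbb E|p-p'|=2\int_0^1\operatorname{Var}\mathbb I_{\Omega_t}\,dt\le36K\Big\{\sum_{j\in\mathcal H}\sigma_j+\frac4{\log(eJ)}\sum_j\sigma_j\Big\}.$$
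The expression in braces is at most $\{18J^{1/4}+4\sqrt J/\log(eJ)\}(\sum_j\sigma_j^2)^{1/2}$, and $J^{1/4}\le4\sqrt J/\log(eJ)$. Average over $(X,Z_{\mathcal A})$, using Jensen's inequality and $\mathbb E\sigma_j^2\le(\rho^*_{j\mid\mathcal A})^2/4$. ∎

### A.4 A maximal inequality

Fix a single-quality panel and condition on $X$. By the quantile representation, we may take $W$ uniform on $(0,1)$.

Let $Q_{j,w}$ be the law of $Z_j$ given $W=w$. Let $Q_{j,-}$ and $Q_{j,+}$ be its laws given $W<\frac12$ and $W>\frac12$. Write $Q_w$ and $Q_-$ for the *products* of these laws over $j\in\mathcal D$, and put $L_w=dQ_w/dQ_-$. For a bounded weight $\alpha\ge0$ on $(\frac12,1)$, define
$$\mathcal M(\alpha)=\mathbb E_{Q_-}\sup_I\int_I(L_w-1)\alpha(w)\,dw,$$
where $I$ ranges over subintervals of $(\frac12,1)$. Let $H(Q,Q')^2=\sum_z\{\sqrt{Q(z)}-\sqrt{Q'(z)}\}^2$.

**Lemma 3.** *If $\alpha$ integrates to one and $Q_{j,\alpha}=\int Q_{j,w}\,\alpha(w)\,dw$, then*
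$$\mathcal M(\alpha)\le11h,\qquad h^2=\sum_{j\in\mathcal D}H(Q_{j,\alpha},Q_{j,-})^2.$$

*Proof.* Under $Q_-$, write each $Z_j$ as the quantile function of an independent uniform variable $V_j$. For $w>\frac12$, regard $\ell_{j,w}=dQ_{j,w}/dQ_{j,-}$ as a function of $V_j$. It is a bounded, nondecreasing density on $(0,1)$, and these densities increase stochastically with $w$. Let $\ell_j=\int\ell_{j,w}\,\alpha(w)\,dw$.

**Step 1: flatten the upper tails.** If $\ell_j\le2$, let $T_j$ be empty. Otherwise, by continuity, choose an interval $T_j=(1-\beta_j,1)$ on which $\ell_j$ has average 2. A tilde denotes replacing a function on $T_j$ by its average there. Then $\tilde\ell_{j,w}$ is a nondecreasing density and $\tilde\ell_j\le2$.

Put $c^2=\sum_j\int(\tilde\ell_j-1)^2$. On $[0,2]$ we have $(y-1)^2\le6(\sqrt y-1)^2$, and $(\sqrt y-1)^2$ is convex on $[0,\infty)$. Also $\tilde\ell_j=2$ on $T_j$. Therefore
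$$\sum_j|T_j|\le c^2\le6h^2.$$
The product $\tilde L_w=\prod_j\tilde\ell_{j,w}(V_j)$ equals $L_w$ unless some $V_j\in T_j$. Hence
$$\int\mathbb E(L_w-\tilde L_w)_+\,\alpha(w)\,dw\le\sum_j\int_{T_j}\ell_j\le2c^2.\tag{4}$$

**Step 2: remove the easily detected qualities.** Let $k(w,w')=\sum_j\operatorname{Cov}(\tilde\ell_{j,w},\tilde\ell_{j,w'})$. Every summand is nonnegative, and the integral of $k$ against $\alpha\otimes\alpha$ is $c^2$. For $w\le w'$, stochastic ordering gives
$$\int\tilde\ell_{j,w}\tilde\ell_{j,w'}=\int\tilde\ell_{j,w}\ell_{j,w'}\ge\int\tilde\ell_{j,w}\ell_{j,w}=\int\tilde\ell_{j,w}^2.$$
Thus $k(w,w')\ge k(w,w)$. If $E=\{w:k(w,w)>1\}$, then $k>1$ on $E\times E$, and so
$$\int_E\mathbb E\tilde L_w\,\alpha(w)\,dw=\int_E\alpha(w)\,dw\le c.\tag{5}$$

**Step 3: the remaining qualities.** For $w,w'\notin E$, Cauchy–Schwarz gives $k(w,w')\le1$. By independence of the $V_j$,
$$\operatorname{Cov}(\tilde L_w,\tilde L_{w'})\le e^{k(w,w')}-1\le2k(w,w').$$
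The continuous process $S_t=\int_{(1/2,t)\setminus E}(\tilde L_w-1)\alpha(w)\,dw$ therefore satisfies $\mathbb ES_1^2\le2c^2$. Its increments are mean-zero, nondecreasing functions of the $V_j$. Apply (F2) to $S$ and $-S$ on finer and finer grids:
$$\mathbb E\big[\sup_tS_t-\inf_tS_t\big]\le2\sqrt2\,c.\tag{6}$$

Adding (4)–(6) gives $\mathcal M(\alpha)\le2c^2+(1+2\sqrt2)c$. We also have $\mathcal M(\alpha)\le\int\mathbb EL_w\,\alpha(w)\,dw=1$. Use the first bound when $c\le1/4$ and the second otherwise. This yields $\mathcal M(\alpha)\le4.4c\le11h$. ∎

### A.5 Proof of Theorem 3

Keep the conditioning and notation of A.4. Write $A=Z_{\mathcal A}$, $\sigma_j^2=\operatorname{Var}p_j$, and $R^2=\sum_{j\in\mathcal D}\sigma_j^2$. We show that every increasing set $\Omega$ of score vectors satisfies
$$\Lambda:=\mathbb E[(p-p_{\mathcal A})\mathbb I_\Omega]\le88R.\tag{7}$$

This suffices. In Lemma 1, $\psi(p)=-1+\int_{-1}^1\mathbb I\{\psi(p)>s\}\,ds$, and each of these events is increasing. Thus $\Pi\le176\,\mathbb E_XR$. Jensen's inequality gives $\mathbb E_XR\le\frac12\{\sum_{\mathcal D}(\rho_j^*)^2\}^{1/2}$.

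**Step 1: split at the median quality.** Let $\Omega_a$ be the section of $\Omega$ at $A=a$. The function $F(a,w)=Q_w(\Omega_a)$ is nondecreasing in $w$. If $W'$ is a conditionally independent copy of $W$ given $A$, then
$$\Lambda=\mathbb E\operatorname{Cov}\{g(W),F(A,W)\mid A\}=\mathbb E\big[\{g(W)-g(W')\}\{F(A,W)-F(A,W')\};\ W'<W\big].$$
On $\{W'<W\}$, the second factor is at most
$$\{F(A,W)-F(A,\tfrac12)\}\,\mathbb I\{W>\tfrac12\}+\{F(A,\tfrac12)-F(A,W')\}\,\mathbb I\{W'<\tfrac12\}.$$
Call the two resulting contributions $\Lambda_+$ and $\Lambda_-$. They are exchanged by reversing the orders of $W$, $Y$ and all scores and complementing $\Omega$. So it is enough to prove $\Lambda_+\le44R$.

Put $m=g(\frac12)$, $b_+=\mathbb E(g(W)-m)_+$ and $b_-=\mathbb E(m-g(W))_+$. Let
$$\kappa(a)=\mathbb E[(m-g(W))_+\mid A=a].$$
Monotone likelihood ratios make $\kappa$ nonincreasing. By quantile coupling, construct a nondecreasing path $w\mapsto A_w$ such that $A_w$ has the law of $A$ given $W=w$.

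Now $g(W)-g(W')\le g(W)-m+(m-g(W'))_+$, and $Q_-$ is stochastically smaller than $Q_{1/2}$. Therefore
$$\Lambda_+\le\mathbb E\int_{1/2}^1\{g(w)-m+\kappa(A_w)\}\,\{L_w(Z')-1\}\,\mathbb I\{Z'\in\Omega_{A_w}\}\,dw,$$
where $Z'\sim Q_-$ is independent of the path.

**Step 2: eliminate the admitted judges.** The sections $\Omega_{A_w}$ grow with $w$, so $\{w:Z'\in\Omega_{A_w}\}$ is an interval. For $s\ge0$, the set $\{w>\frac12:\kappa(A_w)>s\}$ is also an interval, and it is empty when $s\ge\kappa(A_{1/2})$. Write $\kappa$ as the integral of its level sets and use independence. This gives
$$\Lambda_+\le\mathcal M(g-m)+\mathbb E\kappa(A_{1/2})\,\mathcal M(1).$$
Moreover, $\mathbb E\kappa(A_{1/2})\le2\int_0^{1/2}\mathbb E\kappa(A_w)\,dw\le2b_-$.

Let $N_{j,+}$ and $N_{j,-}$ be the mixtures of the $Q_{j,w}$ with densities $(g-m)_+/b_+$ and $(m-g)_+/b_-$. Terms with $b_\pm=0$ vanish and are omitted. By homogeneity of $\mathcal M$ and Lemma 3,
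$$\Lambda_+\le11\Big\{\sum_jb_+^2H(N_{j,+},Q_{j,-})^2\Big\}^{1/2}+11\Big\{\sum_jb_-^2H(Q_{j,+},Q_{j,-})^2\Big\}^{1/2}.\tag{8}$$

**Step 3: return to single judges.** Fix $j$. Let $\bar Q=(Q_{j,+}+Q_{j,-})/2$ be the law of $Z_j$, and put $\chi(N)=\|dN/d\bar Q-1\|_{L^2(\bar Q)}$. Then $H(N,\bar Q)\le\chi(N)$, and $\chi(Q_{j,+})=\chi(Q_{j,-})=:\chi_0$. By Bayes' rule,
$$p_j-m=b_+\frac{dN_{j,+}}{d\bar Q}-b_-\frac{dN_{j,-}}{d\bar Q}.$$
The first density is nondecreasing in the score and the second is nonincreasing. Their covariance is nonpositive, so $b_\pm\chi(N_{j,\pm})\le\sigma_j$.

Next, $f=dQ_{j,+}/d\bar Q$ is nondecreasing. Since $g-m$ is nondecreasing on $(\frac12,1)$, the law $N_{j,+}$ stochastically dominates $Q_{j,+}$. Thus
$$\chi_0^2=\mathbb E_{Q_{j,+}}f-1\le\mathbb E_{N_{j,+}}f-1\le\chi_0\,\chi(N_{j,+}).$$
Hence $\chi_0\le\chi(N_{j,+})$, and by symmetry $\chi_0\le\chi(N_{j,-})$. The triangle inequality through $\bar Q$ now gives
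$$b_+H(N_{j,+},Q_{j,-})\le2\sigma_j,\qquad b_-H(Q_{j,+},Q_{j,-})\le2\sigma_j.$$
Substituting in (8) yields $\Lambda_+\le44R$, which proves (7). ∎

## B DETAILS OF THE EXAMPLES AND PROOF OF THEOREM 4

**Upper bounds.** Combine $\Pi\le1/2$ with Corollary 1 and Theorems 2 and 3. For repeated screening of a single-quality panel, apply Theorem 3 to the dismissed judges, with $(X,Z_{\mathcal A})$ as the surface features.

For the lower bounds we use $\Pi(\mathcal A)\ge M_{\mathcal A}(1)-M_{[J]}(1)$. An example with fewer than $J$ judges is padded with independent fair votes.

**Example 1.** Take $W=Y$. Here $M_S(1)=\frac12-\theta|S|/(2J)$ and $G_j=\mathbb E\operatorname{AUC}_j(X)-\frac12=\theta/(2J)$. This gives equality in Theorem 1.

Also $C_j=\theta/(4J)$ and $\mathbb E(p_j-\mu)^2=\theta^2/(4J)$, which give the stated correlations. With $\theta=\min\{\frac12,\sqrt J\,r\}$, neither screening rule admits any judge, and the price is $\theta/2$.

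**Facts common to Examples 2 and 3.** The logarithm of the mass function is a sum of functions of one variable plus $yN\log(1+\lambda)$. Products of binary variables are supermodular, so both panels are affiliated.

We have $M_S(1)=(1-\mathrm{TV}_S)/2$, where $\mathrm{TV}_S$ is the total variation distance between the laws of $Z_S$ given the two grades. A vote with mean $\frac12$ given $Y=0$ and $\frac12+d$ given $Y=1$ has $\rho^*=d/\sqrt{1-d^2}\le2d$.

**Example 2.** Take $n=\lfloor J/2\rfloor$ and $\lambda=\min\{1/10,2nr\}$. When $n=1$, the flag is a constant score. A confirmer has $d\le\lambda/(4n)$, so one-pass screening admits only flags, if anything. The event $\{N=0\}$ gives
$$\mathrm{TV}_{[J]}\ge\Big(1-\frac1{2n}\Big)^n\Big\{1-\Big(1+\frac\lambda{2n}\Big)^{-n}\Big\}\ge\frac12\cdot\frac{\lambda/2}{1+\lambda/2}\ge0.238\lambda.$$

If $T$ flags equal one, the likelihood ratio of the flags is
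$$\frac{(1+\lambda/2)^T}{(1+\lambda/(2n))^n}\ge(1+\lambda/2)^Te^{-\lambda/2}.$$
This is at least $1-\lambda/2$ for $T=0$, at least $1-\lambda^2/8$ for $T=1$, and at least one for $T\ge2$. Since $\mathbb P(T=0\mid Y=0)\le1/e$,
$$\mathrm{TV}_{\mathcal A}\le\frac\lambda{2e}+\frac{\lambda^2}8\le0.197\lambda.$$
Thus $\Pi\ge\lambda/50$, which is of order $\min\{1,Jr\}$.

**Example 3.** Take the largest $k$ with $k2^k\le J$. Then $n=2^k\ge J/(4\log_2J)$. Put $\lambda=\min\{1,nr\}$. Every vote has $d\le\lambda/(2n)$, so repeated screening admits no judge. The event $\{N=0\}$ gives
$$\mathrm{TV}_{[J]}\ge\Big(1-\frac1n\Big)^n\Big\{1-\Big(1+\frac\lambda n\Big)^{-n}\Big\}\ge\frac14\cdot\frac\lambda{1+\lambda}\ge\frac\lambda8.$$
Thus $\Pi\ge\lambda/16$, which is of order $\min\{1,Jr/\log J\}$.

**Example 4.** The panel is associated by (F2), and $Y=Z_1-Z_2$. Judge 1 alone reveals $Y$ with probability $1/m$ and otherwise has $p_1=\frac12$. This gives the stated coverage, and $\rho_1^*=m^{-1/2}$, while $\rho_2^*=0$. For $m\ge r^{-2}$, neither rule admits any judge, so $\Pi=1/2$. This completes the proof of Theorem 4. ∎

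**The normal constant.** A normal score with standard deviation $s$ has spread
$$\inf_t\frac{s\,\varphi(t)}{\Phi(t)\{1-\Phi(t)\}}=s\sqrt{8/\pi}.$$
Indeed, comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(t)\{1-\Phi(t)\}\le e^{-t^2/2}$, with equality at $t=0$. Since $C_j\le\rho_js/2$, Corollary 1 bounds each judge's contribution by $\sqrt{\pi/8}\,\rho_j\le0.63\rho_j$.
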